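# The Communication Energy of Distributed Estimation in Loopy Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to constant factors, the worst-case number of bits that a bounded-degree sensor network must exchange to compute the linear minimum mean-square-error (LMMSE) estimate in a Gaussian graphical model. The model is known to every sensor, bits travel along its edges, and the two ends of a link agree on when it is in use. Protocols may be nonlinear and randomized, with unlimited time and computation. For condition number $\kappa\ge10$ and relative error $\varepsilon$ below an absolute constant, the answer is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ bits per sensor. The lower bound holds on sufficiently large networks of degree at most six built from random graphs, although $O(\log(\kappa/\varepsilon))$ bits per link suffice across any single cut of these networks. Thus, in the worst case, no choice of subgraphs, codes, or sleep schedules improves on a quantized accelerated iteration by more than a constant factor. Planar networks of bounded degree are much cheaper. On them, an embedded subgraphs algorithm with shared random decompositions needs only $O(\log\kappa\,\log(\kappa/\varepsilon))$ bits per sensor.

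**Index Terms**—Bethe entropy, communication complexity, distributed estimation, graphical models, quantization, sensor networks.

## I. INTRODUCTION

Communication accounts for much of the energy that a wireless sensor spends. A basic question about any in-network estimation task is therefore how many bits it requires.

Consider $N$ sensors that observe $y=x+z$, where sensor $i$ holds the scalar $y_i$. The field $x\sim\mathcal N(0,\Sigma)$ and the noise $z\sim\mathcal N(0,R)$ are independent, and $R$ is diagonal. The LMMSE estimate $\hat x$ satisfies

$$V\hat x=\bar y,\qquad V:=\Sigma^{-1}+R^{-1},\qquad \bar y:=R^{-1}y. \tag{1}$$

The *graphical model* (GM) joins distinct sensors $i$ and $j$ when $V_{ij}\ne0$. Each sensor $i$ must approximate $\hat x_i$ by communicating along these edges. Throughout, $\kappa$ is an upper bound on the condition number of $V$.

On a tree, two real messages per edge solve (1). For GMs with loops there are many iterative methods, including loopy belief propagation [2], embedded trees [3], and the embedded subgraphs algorithm (ESA) of Delouille, Neelamani, and Baraniuk [1]; see also [4]. The authors of [1] compared these methods by the energy they spend and pointed out how little was known about the energy that loops require. They asked how large the subgraphs should be, how to cycle through decompositions, and what quantization costs. They also found that sleeping can waste energy. All of these questions concern the least energy with which *any* algorithm can solve (1).

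Existing lower bounds do not determine this quantity. Bounds that grow with the condition number count rounds [5], [6] or matrix–vector products [7]. Rounds do not measure energy when sensors can sleep: a chain may need many rounds, yet only two messages per edge. Bit lower bounds for distributed optimization [8], [9] concern private objective functions, and [9] explicitly leaves the dependence on the condition number open. Bounds for computing a known function over a network [10]–[12] rest on the information that crosses cuts. In our problem that information is small, because one side of a cut can summarize its data for the other by one number per crossing edge.

Our main result is a lower bound of $\Omega(\sqrt\kappa\log(1/\varepsilon))$ bits per sensor, for $\kappa\ge10$ and small $\varepsilon$, on a family of sufficiently large GMs of degree at most six. It applies to every digital protocol in which the ends of a link agree on when to use it. To our knowledge, it is the first bound on total communication for a *known* linear system that grows polynomially with the condition number. We match it with an upper bound for all bounded-degree GMs. We also show that the dependence on $\kappa$ is at most polylogarithmic for bounded-degree planar GMs.

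The main difficulty is to exclude coding. A protocol might mix many measurements, send the mixtures around long loops, and cancel the unwanted terms elsewhere. We prove that on a random regular graph, a protocol with $O(N)$ bits gains almost nothing locally in this way. In most neighborhoods it behaves as though the links leaving the neighborhood never met again.

The proof builds on the counting interpretation of Bethe entropy [13]–[16] and on decorrelation by pinning [17], [18]. The recent preprint [19] also combines pinning with several copies of a labeling to bound an entropy by local entropies. We join these tools to causal conditioning [20] and an expander hitting argument in the style of [21]. The upper bounds assemble known ingredients: acceleration [22], quantization on shrinking grids [23], [24], nested dissection [25], and random low-diameter decompositions [26]–[28].

Section II defines protocols, and Section III states the energy bounds. Section IV constructs the hard networks and states their properties. Section V discusses limitations and open problems. The proofs are in the Appendices.

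## II. PROTOCOLS, ENERGY, AND ACCURACY

### A. Protocols

A *deterministic protocol* on a graph has a finite sequence of time slots, each assigned to one directed link. The *record* of a node lists the slots in which it has been awake, together with the bit it sent or received in each.

**Wake:** Each end of the assigned link decides from its record whether to be awake in the slot. The two decisions must agree for all inputs.

**Transmit:** If they are awake, the sender transmits one bit, which is any measurable function of its input and its record.

**Output:** After the last slot, each node outputs a measurable function of its input and its record.

All rules may depend on the entire model $(\Sigma,R)$. A *protocol* is a deterministic protocol selected by a shared random seed that is independent of the data. Its *energy* is the expected number of transmitted bits divided by $N$.

Sleep, time, and computation are free. The definition includes variable-length messages, multihop routing, network coding, and schedules that adapt to earlier messages. The agreement requirement corresponds to the synchronized sleeping of [1]. It excludes signaling for free through silence, which would let the timing of a single bit convey arbitrarily much information.

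### B. Accuracy

A protocol with output vector $\tilde x$ is *$\varepsilon$-accurate* if

$$\mathbb E\|\tilde x-\hat x\|^2\le\varepsilon^2\,\mathbb E\|\hat x\|^2. \tag{2}$$

By orthogonality, this means that it achieves at least a fraction $1-\varepsilon^2$ of the reduction in mean-square error that $\hat x$ achieves.

Below, logarithms are natural and TV denotes total variation distance. The letter $C$ denotes an absolute constant that may change between occurrences.

## III. ENERGY BOUNDS

### A. General Networks

The following theorem is our main result. It is proved in Appendices I and II.

**Theorem 1:** There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $\kappa\ge10$ there is a sequence of GMs on $N$ sensors, with degree at most six and condition number at most $\kappa$, such that for every $0<\varepsilon\le\varepsilon_0$ and all $N\ge N_0(\kappa,\varepsilon)$, every $\varepsilon$-accurate protocol has energy at least

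$$c\sqrt\kappa\,\log(1/\varepsilon).$$

An accelerated iteration that sends $O(1)$ bits per link per step, on average, attains this bound. See Appendix III-A.

**Theorem 2:** Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. Every GM with degree at most $d$ and condition number at most $\kappa$ has an $\varepsilon$-accurate protocol of energy at most $Cd\sqrt\kappa\log(1/\varepsilon)$.

For fixed $d\ge6$, the worst-case optimal energy is therefore $\Theta(\sqrt\kappa\log(1/\varepsilon))$, uniformly over $\kappa\ge10$ and $\varepsilon\le\varepsilon_0$.

### B. Planar Networks

The experiments in [1] use planar GMs. For such models of bounded degree, large subgraphs reduce the energy greatly.

**Theorem 3:** Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. Every planar GM with degree at most $d$ and condition number at most $\kappa$ has an $\varepsilon$-accurate protocol of energy at most $C_d\log\kappa\,\log(\kappa/\varepsilon)$, where $C_d$ depends only on $d$.

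The protocol is a quantized ESA. Each iteration uses a fresh random decomposition into subgraphs whose nodes lie within $O(d^2\kappa^4)$ hops of each other. The solve step uses nested dissection. See Appendix III-B.

### C. Consequences for the Hard Networks

*1) Mean-Square Error:* The models of Theorem 1 satisfy $\mathbb E\|\hat x\|^2\ge\frac17\mathbb E\|\hat x-x\|^2$ for large $N$ (Appendix II-C). The lower bound therefore applies to any protocol whose mean-square error is within a factor $1+\varepsilon^2/7$ of the centralized optimum.

*2) Cuts:* For a set $I$ of sensors with complement $I'$,

$$\hat x_I=(V^{-1})_{II}\big(\bar y_I-V_{II'}V_{I'I'}^{-1}\bar y_{I'}\big).$$

The last term has at most one nonzero entry per crossing edge. In our models, these entries have variances polynomial in $\kappa$, and precision $\varepsilon/\kappa^{C}$ suffices. Two parties holding the two sides thus need only $O(\log(\kappa/\varepsilon))$ bits per crossing edge. For fixed $\varepsilon$, the bound of Theorem 1 is exponentially larger.

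*3) Failing Links:* Suppose that each transmission is erased independently with probability $p$, that both ends then learn of the erasure, and that waking depends only on delivered bits and past erasures. Placing the erasure pattern in the seed turns the delivered bits into a protocol. Hence at least $c\sqrt\kappa\log(1/\varepsilon)/(1-p)$ transmissions per sensor must be attempted on average.

## IV. A NETWORK WITHOUT SHORTCUTS

### A. The Graph and the Model

Let $\mathcal H_N$ be a bipartite multigraph formed by three perfect matchings between $N$ *sensors* and $N$ auxiliary *relays*. Its biadjacency matrix $B$, with columns indexed by sensors, is a sum of three permutation matrices. Write $\partial v$ for the ordered triple of edges at vertex $v$.

Consider a labeling $\mathbf a$ of the edges by a finite alphabet $\mathcal A$. Let $\nu_{\rm s}$ and $\nu_{\rm r}$ be the empirical distributions of the triples $\mathbf a_{\partial v}$ over the sensors and over the relays. Let $\nu_j$ be the empirical distribution of the labels on matching $j$. With $H$ denoting entropy, set

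$$F(\mathbf a):=H(\nu_{\rm s})+H(\nu_{\rm r})-\sum_{j=1}^3H(\nu_j).$$

**Lemma 1:** The graphs $\mathcal H_N$ can be chosen, for all large $N$, so that the following hold.

- **(G1)** For each fixed $L$, the ball of radius $L$ induces a tree around all but $o(N)$ vertices.
- **(G2)** $\|Bu\|\le2.9\|u\|$ for every $u$ orthogonal to the constant vector.
- **(G3)** For every finite alphabet $\mathcal A$, $\ \sum_{\mathbf a}e^{-NF(\mathbf a)}\le(N+1)^{6|\mathcal A|^3}$.

Fix such a sequence. Given $\kappa\ge10$, put $\tau:=3/\sqrt{\kappa-1}\le1$ and define

$$\Sigma^{-1}=B^TB+\frac{\tau^2}{2}I,\qquad R=\frac{2}{\tau^2}I,\qquad V=B^TB+\tau^2I. \tag{3}$$

Since $\|B\|=3$, the condition number of $V$ is at most $\kappa$. Two sensors are neighbors exactly when they share a relay. The GM therefore has degree at most six, and a typical sensor lies in three triangles. The relays serve only in the analysis.

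### B. An Entropy Inequality

On $\mathcal H_N$, the entropy of any random labeling is bounded by a conditional Bethe entropy. The law of the labeling may be designed with full knowledge of the graph.

**Lemma 2:** Fix a finite alphabet $\mathcal A$. For every random labeling $X$ of the edges of $\mathcal H_N$ by $\mathcal A$, there is a function $W$ of $X$ such that

$$H(X)\le\sum_vH(X_{\partial v}\mid W)-\sum_eH(X_e\mid W)+o(N). \tag{4}$$

The error term is uniform over the laws of $X$.

### C. Isolated Runs

Fix a deterministic protocol on $\mathcal H_N$ with independent inputs $\xi_v$. Extend its rules arbitrarily to records that never occur. Let $U$ be a vertex set that induces a tree.

In an *isolated run* on $U$, only the vertices of $U$ take part. They have their usual input laws and follow their usual rules. A vertex that wakes to receive obtains its bit as follows.

- On a link inside $U$, it obtains the value of the sender's transmission rule, whether or not the sender is awake.
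- On a link leaving $U$, it obtains a function of the slot, its earlier record *on that link alone*, and a random seed independent of the inputs.

Thus, nothing sent out through one boundary link can return through another. The next theorem says that real runs are locally close to isolated ones.

**Theorem 4:** Fix $b$, $L$, and $\eta>0$. For all $N\ge N_1(b,L,\eta)$, the following holds for every deterministic protocol on $\mathcal H_N$ with independent inputs and at most $bN$ expected bits. For each sensor $v$ whose radius-$L$ ball $U_v$ induces a tree, let $P_v$ be the joint law of the inputs and records in $U_v$. Then there are laws $Q_v$ of isolated runs on $U_v$ such that

$$\sum_v\mathrm{TV}(P_v,Q_v)\le\eta N.$$

There is no restriction on the number of slots or on the load of any individual vertex. Lemmas 1 and 2 and Theorem 4 are proved in Appendix I.

### D. Time-Respecting Paths

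A walk $u_0,\dots,u_k$ is *time-respecting* in a run if there are slots $t_1<\dots<t_k$ such that $u_i$ receives a bit along the $i$th edge in slot $t_i$. For a tree $U$ rooted at $v$, let $\Lambda_v$ be the set of vertices whose path to $v$ is not time-respecting.

**Lemma 3:** In an isolated run, changing the inputs in $\Lambda_v$, while keeping the seed and the other inputs fixed, changes neither $\Lambda_v$ nor the output of $v$.

On a chain, one sweep in each direction makes every path time-respecting. On $\mathcal H_N$, no inexpensive schedule comes close to this. A walk is *nonbacktracking* if it never uses the same edge twice in succession.

**Lemma 4:** There is an absolute constant $C_0$ such that, for each $\beta\ge1$, some even integer $\ell$ with $2\le\ell\le C_0\beta$ has the following property for all large $N$. In every run on $\mathcal H_N$ with at most $\beta N$ bits, at most a fraction $1/32$ of the nonbacktracking walks of length $\ell$ between sensors are time-respecting.

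These statements explain Theorem 1. With $b$ bits per sensor, a typical output is nearly independent of much of the noise at distance of order $b$. The estimate $\hat x$ depends on that noise with a total weight that decays only on the length scale $\sqrt\kappa$.

## V. DISCUSSION AND CONCLUSION

Among bounded-degree Gaussian GMs, the worst-case energy of in-place LMMSE estimation is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ bits per sensor, for $\kappa\ge10$ and small $\varepsilon$. In this worst case, larger subgraphs, cycling, and coordinated sleep gain at most a constant factor over an accelerated iteration that uses every link at every step. On bounded-degree planar GMs, the same devices reduce the dependence on $\kappa$ to polylogarithmic.

The results have several limitations. Every link has unit cost per bit, and analog transmission and signaling by timing are not covered. Computation and setup are free, which strengthens Theorem 1 but matters when implementing Theorem 3.

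In addition, the hard networks are expanders, and we have not estimated the very large threshold $N_0$. Some size condition is necessary. These networks have diameter $O(\log N)$, so routing all data through one sensor costs only $O(\log N\,\log(\kappa/\varepsilon))$ bits per sensor.

It would be interesting to know whether this centralized cost and the cost in Theorem 2 together describe the worst case for every $N$. We also leave open the optimal energy for planar GMs, and for GMs with nonnegative partial correlations, which do not include (3).

## APPENDIX I: PROOF OF THEOREM 4

### A. Proof of Lemma 1

Choose the three permutations independently and uniformly. The expected number of cycles of each fixed length is bounded in $N$. Markov's inequality, with $L$ growing slowly, then gives (G1) with probability tending to one.

By [29], the norm of a sum of three independent uniform permutation matrices, restricted to the complement of the constant vector, converges in probability to $2\sqrt2$. This gives (G2).

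For (G3), fix $\nu_{\rm s}$ and $\nu_{\rm r}$ with common marginals $\nu_1,\nu_2,\nu_3$. At most $e^{NH(\nu_{\rm s})+NH(\nu_{\rm r})}$ assignments of triples to vertices have these empirical distributions. An assignment defines an edge labeling exactly when each matching joins equal labels. For matching $j$, the probability of this is the reciprocal of a multinomial coefficient, and is at most $(N+1)^{|\mathcal A|}e^{-NH(\nu_j)}$.

There are at most $(N+1)^{2|\mathcal A|^3}$ pairs $(\nu_{\rm s},\nu_{\rm r})$. Hence

$$\mathbb E\sum_{\mathbf a}e^{-NF(\mathbf a)}\le(N+1)^{5|\mathcal A|^3}.$$

By Markov's inequality and a union bound over alphabet sizes, (G3) fails with probability at most $\sum_{q\ge1}(N+1)^{-q^3}\le1/N$. $\square$

### B. Proof of Lemma 2

*1) Pinning:* Let $e_1,e_2,\dots$ be independent uniform edges, and let $h_j$ be the average of $H(X_{e_{j+1}}\mid X_{e_1},\dots,X_{e_j})$ over these edges. The $h_j$ are nonincreasing and lie in $[0,\log|\mathcal A|]$. So $h_j-h_{j+1}\le\log|\mathcal A|/\sqrt N$ for some $j\le\sqrt N$.

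This difference is an average conditional mutual information. We can therefore fix $j$ edges whose labels $W$ satisfy

$$H(W)\le\sqrt N\log|\mathcal A|,\qquad \frac1{(3N)^2}\sum_{e,e'}I(X_e;X_{e'}\mid W)\le\frac{\log|\mathcal A|}{\sqrt N}. \tag{5}$$

*2) Independent Copies:* Fix an integer $k$ and a value $w$ of $W$. Write $H_w$ and $I_w$ for quantities conditioned on $W=w$. Let $Z$ consist of $k$ independent samples of $X$ given $W=w$, viewed as one labeling by $\mathcal A^k$. Let $\nu_{\rm s},\nu_{\rm r},\nu_j$ be its empirical distributions. Property (G3) and the nonnegativity of relative entropy give

$$kH_w(X)=H(Z)\le N\,\mathbb EF(Z)+6|\mathcal A|^{3k}\log(N+1). \tag{6}$$

*3) Vertex Terms:* Let $v$ be a uniform random sensor, independent of $Z$. By concavity,

$$\mathbb EH(\nu_{\rm s})\le H(Z_{\partial v})=H(Z_{\partial v}\mid v)+I(v;Z_{\partial v}).$$

Given $v$, the $k$ triples in $Z_{\partial v}$ are independent and identically distributed. Their histogram is thus a sufficient statistic for $v$, and it takes at most $(k+1)^{|\mathcal A|^3}$ values. Consequently,

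$$\mathbb EH(\nu_{\rm s})\le\frac kN\sum_{v\text{ sensor}}H_w(X_{\partial v})+|\mathcal A|^3\log(k+1). \tag{7}$$

The same holds for the relays.

*4) Edge Terms:* Let $e,e'$ range over matching $j$. Concavity gives $H(\mathbb E\nu_j)\ge(k/N)\sum_eH_w(X_e)$. Pinsker's inequality gives

$$\mathbb E\|\nu_j-\mathbb E\nu_j\|_2^2=\frac1{N^2}\sum_{e,e'}\sum_a\mathrm{Cov}(1_{Z_e=a},1_{Z_{e'}=a})\le\frac1{N^2}\sum_{e,e'}\sqrt{\tfrac k2I_w(X_e;X_{e'})}.$$

By (5), the average of the right side over $w$ tends to zero. Entropy is bounded and uniformly continuous on the distributions on $\mathcal A^k$. Hence the average over $w$ of $H(\mathbb E\nu_j)-\mathbb EH(\nu_j)$ also tends to zero, uniformly over the laws of $X$.

Insert these bounds and (7) into (6), average over $w$, and divide by $k$. Since $H(X)=H(W)+H(X\mid W)$, we obtain (4) with error

$$2N|\mathcal A|^3\,\frac{\log(k+1)}k+o(N).$$

As $k$ is arbitrary, the lemma follows. $\square$

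### C. Proof of Theorem 4

Every ball has at most $s:=3\cdot2^L$ vertices. Greedy coloring divides the balls $U_v$ into at most $\chi:=3\cdot4^L$ classes of pairwise disjoint balls. Fix one class and complete it with singletons to a partition of the vertices. Each part $U$ induces a tree. Call an edge *crossing* if it joins two parts. Let $\delta\in(0,1/2)$ be a constant to be chosen at the end.

*1) Truncation:* The *load* of a vertex is the number of bits it sends or receives. Put $\phi(K):=N^{-1}\sum_v\Pr(\text{load of }v>K)$, so that $\sum_{K\ge0}\phi(K)\le2b$.

Choose $K_0$ with $2^{-K_0}\le\delta$, and then $K_1$ with $\sum_{K=K_0}^{K_1}1/K>2b/\delta$. Some $K\in[K_0,K_1]$ satisfies

$$K\phi(K)\le\delta. \tag{8}$$

The bound $K_1$ depends only on $b$ and $\delta$.

Let $M_e$ list the slots in which link $e$ carries a bit, together with those bits. Set $X_e:=M_e$ if both ends of $e$ have load at most $K$, and $X_e:=*$ otherwise. Because waking is determined by the record, the string of bits that a vertex has sent or received determines its entire record. Hence $X_e$ takes at most $2^{K+1}$ values.

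Let $Y_U$ be the tuple of the $X_e$ over all edges with an end in $U$. Call $U$ *bad* if $Y_U$ contains $*$. Otherwise, we identify $Y_U$ with the tuple of records in $U$. An overloaded vertex makes at most four parts bad, so

$$\sum_U\Pr(U\text{ is bad})\le4N\delta/K. \tag{9}$$

*2) Contracting the Parts:* Label each crossing edge by $X_e$, and each edge inside a part $U$ by $Y_U$. This labeling and $X$ determine each other. After renaming values, it uses an alphabet of size $2^{3s(K_1+1)}$, which does not depend on $N$ or on the protocol.

The three labels at any vertex of $U$ are together equivalent to $Y_U$, and $U$ contains $|U|-1$ edges. Lemma 2 therefore gives a function $W$ of $X$ with

$$H(X)\le\sum_UH(Y_U\mid W)-\sum_{e\text{ crossing}}H(X_e\mid W)+o(N). \tag{10}$$

*3) The Isolated Runs:* Fix a value $w$ of $W$. Define an isolated run on $U$ with the original, unconditioned input law $\pi_U$ as follows. When a vertex receives on a crossing link $e$ in slot $t$, draw the bit from its true conditional law given three things: that slot $t$ is used, the earlier record of $e$, and $W=w$. Use a fair bit if this condition has probability zero. Let $Q_U^w$ be the resulting law of the inputs and records.

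For a link record $m$, let $q^w_{e,U}(m)$ be the product of these conditional probabilities over the bits of $m$ directed into $U$. Suppose that $e$ joins $U$ and $U'$. The chain rule writes $\Pr(M_e=m\mid w)$ as $q^w_{e,U}(m)\,q^w_{e,U'}(m)$ times conditional probabilities that slots are used or unused. Thus

$$\Pr(X_e=m\mid w)\le\Pr(M_e=m\mid w)\le q^w_{e,U}(m)\,q^w_{e,U'}(m).$$

Define $c_{e,U}:=-\log q^W_{e,U}(X_e)\ge0$ when $X_e\neq*$, and $c_{e,U}:=0$ otherwise. Then

$$\mathbb Ec_{e,U}+\mathbb Ec_{e,U'}\le H(X_e\mid W). \tag{11}$$

*4) Relative Entropy:* Let $\tilde P_U^w$ be the true law of $(\xi_U,Y_U)$ given $W=w$. Put

$$\tilde Q_U^w:=(1-2^{-K})\,Q_U^w+2^{-K}\,\pi_U\otimes\mathrm{Unif},$$

where Unif is uniform on the tuples containing $*$. We take densities with respect to $\pi_U$ times counting measure. Averaged over $W$, the expected log-density of $\tilde P_U^W$ is

$$I(\xi_U;Y_U,W)-H(Y_U\mid W).$$

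Suppose that $U$ is not bad in a true run. An isolated run with the same inputs reproduces its records exactly when the boundary links supply the same bits. This has probability $\prod_eq^W_{e,U}(X_e)$, where $e$ ranges over the crossing edges of $U$. The negative log-density of $\tilde Q_U^W$ is then at most $\sum_ec_{e,U}+2^{1-K}$. If $U$ is bad, it is at most $(K+3s(K+1))\log2\le5sK$.

Since the inputs are independent and $(Y_U,W)$ is a function of $X$,

$$\sum_UI(\xi_U;Y_U,W)\le\sum_UI(\xi_U;X)\le I(\xi;X)\le H(X).$$

There are at most $2N$ parts. Summing over them and using (9) and (11) gives

$$\sum_U\mathbb ED(\tilde P_U^W\|\tilde Q_U^W)\le H(X)-\sum_UH(Y_U\mid W)+\sum_{e\text{ crossing}}H(X_e\mid W)+(4+20s)\delta N.$$

By (10), the right side is at most $25s\delta N$ for large $N$.

*5) Total Variation:* The mixture $Q_U:=\sum_w\Pr(W=w)Q_U^w$ is the law of an isolated run, with $w$ drawn as part of the seed. Let $P_U$ be the true law of the inputs and records in $U$. By convexity and the triangle inequality,

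$$\mathrm{TV}(P_U,Q_U)\le\Pr(U\text{ is bad})+\mathbb E\,\mathrm{TV}(\tilde P_U^W,\tilde Q_U^W)+2^{-K}.$$

The Pinsker and Cauchy–Schwarz inequalities now yield

$$\sum_U\mathrm{TV}(P_U,Q_U)\le(6\delta+5\sqrt{s\delta})N.$$

Choose $\delta$ so that $\chi(6\delta+5\sqrt{s\delta})\le\eta$, and sum over the classes. $\square$

## APPENDIX II: PROOF OF THEOREM 1

### A. Proof of Lemma 3

Assign deadlines from the root downward. Put $t_v:=\infty$. For a child $u$ of $u'$, let $t_u$ be the last slot before $t_{u'}$ in which $u'$ receives from $u$, or $0$ if there is none. Then $\Lambda_v=\{u:t_u=0\}$.

We claim that the change of inputs preserves the record of each $u\notin\Lambda_v$ before slot $t_u$. We use induction on the slot $t$. Suppose that $t<t_u$. The earlier record of $u$ is unchanged, so its decision to wake and any bit it sends are unchanged. If it receives a bit, there are three cases.

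- A bit from a boundary link depends only on the seed and the earlier record of $u$.
- A bit from the parent $u'$ is unchanged, because $u'\notin\Lambda_v$ and $t<t_{u'}$.
- A bit from a child $u''$ is unchanged, because the definition of the deadlines gives $t\le t_{u''}$, and hence $u''\notin\Lambda_v$.

This proves the claim. The preserved records determine all deadlines from the root downward, and they include the whole record of $v$. $\square$

### B. Proof of Lemma 4

Let $A$ be the adjacency matrix of $\mathcal H_N$, and let $A_n$ count nonbacktracking walks of length $n$. Then $A_1=A$, $A_2=A^2-3I$, and $A_{n+1}=AA_n-2A_{n-1}$ for $n\ge2$.

For even $n$, restrict $A_n$ to the sensors. It has eigenvalue $3\cdot2^{n-1}$ on the constant vector. For $0\le\sigma\le2.9$, both roots of $\zeta^2-\sigma\zeta+2$ have modulus less than $1.8$. By (G2), the other eigenvalues of $A_n$ therefore have modulus at most $Cn(1.8)^n$. Fix an even $n$ for which this is at most $2^n/16$.

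Put $\alpha:=1/576$. If $\Pi$ is the coordinate projection onto at most $\alpha N$ sensors, then

$$\|\Pi A_n\|\le3\cdot2^{n-1}\sqrt\alpha+2^n/16=2^n/8. \tag{12}$$

Let $m:=\lceil2\beta/\alpha\rceil$ and $\ell:=nm$. Divide the bits of the run, in time order, into $m$ windows of at most $\alpha N$ bits each. Let $\Pi_j$ project onto the sensors that receive a bit in window $j$.

On a time-respecting walk $u_0,\dots,u_\ell$ between sensors, the vertices $u_n,u_{2n},\dots,u_{mn}$ receive bits in windows $j_1\le\dots\le j_m$. There are at most $4^m$ such sequences of windows. By (12), each accounts for at most

$$\mathbf 1^T\Pi_{j_m}A_n\cdots\Pi_{j_1}A_n\mathbf 1\le N(2^n/8)^m$$

nonbacktracking walks. Thus at most $N2^{\ell-m}$ of the $3N2^{\ell-1}$ walks are time-respecting. This is a fraction less than $1/32$. $\square$

### C. The Estimator on the Infinite Tree

Let $A_\infty$ be the adjacency operator of the infinite 3-regular tree. Let $r>0$ solve $2r^2+\tau r=1$, and put $\theta:=2r^2=1-\tau r$. Since $r<1/\sqrt2$ and $\tau\le1$, we have $e^{-2\tau}\le\theta<1$.

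Consider the function equal to $\mathrm i(-\mathrm ir)^k/(3r+\tau)$ at distance $k$ from the root. It is square-summable, and substitution shows that $A_\infty-\mathrm i\tau$ maps it to the indicator of the root. Also, $(A_\infty^2+\tau^2)^{-1}=\tau^{-1}\,\mathrm{Im}\,(A_\infty-\mathrm i\tau)^{-1}$. The root row $\Gamma$ of this operator therefore vanishes at odd distances, and at distance $2j$ it equals

$$(-r^2)^j\,\Gamma_0,\qquad\Gamma_0:=\frac1{\tau(3r+\tau)}.$$

Let $S:=\|\Gamma\|^2$, and let $S_\ell$ be the contribution of distances at least $\ell$. There are $3\cdot2^{k-1}$ vertices at distance $k\ge1$. For even $\ell\ge2$, this gives

$$\frac{\Gamma_0^2}{1-\theta^2}\le S\le\frac32\,\frac{\Gamma_0^2}{1-\theta^2},\qquad S_\ell=\frac32\,\frac{\Gamma_0^2\,\theta^\ell}{1-\theta^2}\ge e^{-2\tau\ell}S. \tag{13}$$

In the model (3), write the noise as $z=(\sqrt2/\tau)\xi$, with $\xi$ standard normal. Then

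$$\hat x=\frac{\tau^2}2V^{-1}x+\frac\tau{\sqrt2}V^{-1}\xi. \tag{14}$$

The restriction of $A^2$ to the sensors is $B^TB$. Property (G1) and polynomial approximation on $[0,9]$ give $N^{-1}\operatorname{tr}V^{-1}\to\Gamma_0$ and $N^{-1}\operatorname{tr}V^{-2}\to S$. Since $\Sigma\preceq(2/\tau^2)I$, it follows that

$$\tfrac12\tau^2S-o(1)\le N^{-1}\mathbb E\|\hat x\|^2\le\tau^2S+o(1). \tag{15}$$

Finally, $1-\theta^2\le2\tau r$ and $r(3r+\tau)=1+r^2\le3/2$, so $\tau^2S/2\ge\Gamma_0/6$. Because $\mathbb E\|\hat x-x\|^2=\operatorname{tr}V^{-1}$, this proves the assertion in Section III-C-1.

### D. Protocols With Independent Inputs

Fix $b'\ge1$, and take $\ell$ from Lemma 4 with $\beta=16b'$. Consider any deterministic protocol on $\mathcal H_N$ with sensor inputs $\xi$, constant relay inputs, and at most $b'N$ expected bits. We show that its vector $f$ of sensor outputs satisfies

$$\mathbb E\|f-V^{-1}\xi\|^2\ge NS_\ell/100 \tag{16}$$

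once $N$ exceeds a threshold depending only on $b'$ and $\tau$.

Choose a polynomial $p$ that is within $\sqrt{S_\ell}/100$ of $1/(\lambda+\tau^2)$ on $[0,9]$. Put $L:=\max(\ell,2\deg p)$. Call a sensor $v$ *regular* if its radius-$L$ ball $U_v$ induces a tree.

For regular $v$, row $v$ of $p(B^TB)$ is supported in $U_v$ and coincides with the root row $g$ of $p(A_\infty^2)$. The entries of $g$ depend only on distance, and $\|g-\Gamma\|\le\sqrt{S_\ell}/100$.

Let $\mathcal E_v$ be the event that at least half of the vertices at distance $\ell$ from $v$ lie in $\Lambda_v$. With probability at least $15/16$, the run uses at most $\beta N$ bits. In such a run, Lemma 4 shows that $\mathcal E_v$ fails for at most $N/16$ regular sensors. Hence

$$\sum_{v\text{ regular}}\Pr(\mathcal E_v)\ge\tfrac78N-o(N). \tag{17}$$

Descendants of vertices in $\Lambda_v$ also lie in $\Lambda_v$. On $\mathcal E_v$, this set therefore contains at least half of every level from $\ell$ to $L$, and

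$$\sum_{u\in\Lambda_v}g_u^2\ge\tfrac12(0.99)^2S_\ell\ge S_\ell/4.$$

Let $\mathcal F_v$ be the event $|f_v-\sum_ug_u\xi_u|\le\sqrt{S_\ell}/4$. Both $\mathcal E_v$ and $\mathcal F_v$ are determined by the inputs and records in $U_v$.

Now consider an isolated run and fix a set $\Lambda$. By Lemma 3, the event $\{\Lambda_v=\Lambda\}$, and the value of $f_v$ on it, depend only on the seed and the inputs outside $\Lambda$. Conditionally on these, $\sum_{u\in\Lambda}g_u\xi_u$ is Gaussian. Its variance is at least $S_\ell/4$ when $\mathcal E_v$ holds. Bounding the Gaussian density by its maximum gives

$$Q_v(\mathcal E_v\cap\mathcal F_v)\le1/\sqrt{2\pi}<0.4.$$

Theorem 4 with $\eta=0.1$ transfers this to the true run, giving $\sum_v\Pr(\mathcal E_v\cap\mathcal F_v)\le N/2$. By (17), the expected number of regular sensors for which $\mathcal F_v$ fails is at least $N/4$ for large $N$. Therefore,

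$$\mathbb E\|f-p(B^TB)\xi\|^2\ge NS_\ell/64.$$

Since $1/8-1/100>1/10$, the triangle inequality proves (16).

### E. Completion of the Proof

Take an $\varepsilon$-accurate protocol of energy at most $b$ on the GM (3). We simulate it on $\mathcal H_N$, replacing each bit from sensor $i$ to sensor $j$ by seven bits:

1. Sensor $i$ sends the bit along its three relay links.
2. A common relay forwards it to $j$.
3. Sensor $j$ sends it along its three relay links.

Each relay then holds the original records of its adjacent sensors, so it knows when to wake. The simulation is thus a valid protocol.

Condition on the seed and on $x$. With probability at least $1/2$, the simulation has at most $14bN$ conditionally expected bits. It is now a deterministic protocol with independent inputs $\xi$, and the first term of (14) is a fixed vector.

Apply (16) with $b'=14b+1$ to the outputs $f=(\sqrt2/\tau)(\tilde x-\frac{\tau^2}2V^{-1}x)$. Averaging over the conditioning gives

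$$\mathbb E\|\tilde x-\hat x\|^2\ge\tau^2NS_\ell/400.$$

For large $N$, (2), (13), and (15) imply $\varepsilon^2\ge e^{-2\tau\ell}/500$. If $\varepsilon\le1/500$, then, using $1/\tau\ge\sqrt\kappa/4$,

$$16C_0(14b+1)\ge\ell\ge\frac{\log(1/\varepsilon)}{2\tau}\ge\frac{\sqrt\kappa\,\log(1/\varepsilon)}8.$$

For sufficiently small absolute constants $c$ and $\varepsilon_0$, this is false when $b=c\sqrt\kappa\log(1/\varepsilon)$ and $\varepsilon\le\varepsilon_0$. With this choice of $b$, the threshold on $N$ depends only on $\kappa$ and $\varepsilon$. $\square$

## APPENDIX III: PROOFS OF THEOREMS 2 AND 3

Scale (1) so that the spectrum of $V$ lies in $[1/\kappa,1]$. We encode an integer $k$ by a prefix-free codeword of length $O(\log(2+|k|))$, so both ends of a link know when a message is complete.

Clipping the entries of $\bar y$ at a sufficiently high level changes $\hat x$ arbitrarily little in mean square. It also bounds every integer sent below, so finitely many slots suffice. We assume this has been done and aim for accuracy $\varepsilon/2$.

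### A. Proof of Theorem 2

Put $s:=1/\sqrt\kappa$ and $\Delta_t:=\Delta_0e^{-st/2}$, where $N\Delta_0^2=\mathbb E\|\hat x\|^2$. Start from $x^0=x^{-1}=q^{-1}=0$ and iterate the following steps.

**Update:** Form $u^t:=x^t+\frac{1-s}{1+s}(x^t-x^{t-1})$. Round its coordinates independently and without bias to adjacent points of $\Delta_t\mathbb Z$, obtaining $q^t=u^t+n^t$. Sensor $i$ sends its neighbors the integer $q_i^t/\Delta_t-\lfloor q_i^{t-1}/\Delta_t\rfloor$, from which they recover $q_i^t$.

**Solve:** Set $x^{t+1}:=u^t-Vq^t+\bar y$.

Along an eigenvector of $V$ with eigenvalue $\lambda$, the error $e_t$ satisfies

$$e_{t+1}=2\rho\cos\varphi\;e_t-\rho^2e_{t-1}-\lambda n_t,\qquad\cos\varphi=\sqrt{\frac{1-\lambda}{1-s^2}},\qquad\rho=(1-s)\cos\varphi.$$

Formulas at $\varphi=0$ are understood as limits. Without rounding, the solution is $e_0\rho^t(\cos t\varphi+s\cot\varphi\,\sin t\varphi)$. Its magnitude is at most $|e_0|(1-s)^t(1+st)\le2|e_0|e^{-st/2}$.

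The impulse response is $h_j=\rho^j\sin((j+1)\varphi)/\sin\varphi$. Since $\sin^2\varphi\ge\lambda-s^2$,

$$\lambda h_j^2=s^2h_j^2+(\lambda-s^2)h_j^2\le\rho^{2j}\big(s^2(j+1)^2+1\big).$$

Also, $\rho^2\le(1-\lambda)e^{-2s}$. Therefore,

$$\sum_{j\ge0}e^{sj}\lambda^2h_j^2\le C\sum_{j\ge0}\lambda(1-\lambda)^j=C.$$

The vectors $n^t$ are martingale differences with conditional covariance at most $\Delta_t^2I/4$. Summing over eigenvectors gives

$$\mathbb E\|x^t-\hat x\|^2\le CN\Delta_t^2=Ce^{-st}\,\mathbb E\|\hat x\|^2.$$

The same bound then holds for $q^t$. The integers sent in each iteration thus have expected sum of squares at most $CN$, and they cost $O(dN)$ bits in expectation. After $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, the required accuracy is reached. $\square$

### B. Proof of Theorem 3

We use the following result [26], [27]. There is an absolute constant $\gamma\ge1$ such that, for each $D\ge1$, every planar graph has a random vertex partition with two properties. Vertices in the same part are within $D$ hops in the graph, and each edge is cut with probability at most $\gamma/D$.

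*1) Decomposition:* Let $h$ be the least integer with $2^h\ge4\gamma d^2\kappa^4$. Draw such a partition for each $D=2,4,\dots,2^h$. For $j\ge1$, let $\mathcal P_j$ be the common refinement of those with $D\ge2^j$. Let $\mathcal P_0$ consist of singletons.

Let $J_j$ be the block-diagonal part of $V$ for $\mathcal P_j$. Its spectrum lies in $[1/\kappa,1]$. Let $\partial_j$ be the set of endpoints of the edges cut by $\mathcal P_j$. Then $\partial_{j+1}\subseteq\partial_j$ and $\mathbb E|\partial_j|\le2\gamma dN2^{-j}$.

Suppose that each sensor knows its entry of the residual $\mathbf r=\bar y-V\tilde x$, and that $\mathbb E\|V^{-1}\mathbf r\|^2\le Na^2$ for a known $a$. Initially, $\tilde x=0$. An ESA iteration with subgraphs $\mathcal P_h$ adds $J_h^{-1}\mathbf r$ to $\tilde x$. We have

$$J_h^{-1}\mathbf r-V^{-1}\mathbf r=J_h^{-1}(V-J_h)V^{-1}\mathbf r.$$

The partition is independent of $\mathbf r$, and $|V_{ij}|\le1$. Applying Cauchy–Schwarz in each row gives

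$$\mathbb E\|J_h^{-1}\mathbf r-V^{-1}\mathbf r\|^2\le\kappa^2d^2\gamma2^{-h}Na^2\le\frac{Na^2}{4\kappa^2}. \tag{18}$$

*2) Solve Step:* Put $E_j:=J_{j+1}-J_j$. Starting from $u^0:=J_0^{-1}\mathbf r$, compute upward

$$u^{j+1}:=(I-J_{j+1}^{-1}E_j)(u^j+n^j).$$

Then, starting from $g^h:=0$ and $w^h:=u^h$, compute downward

$$g^j:=g^{j+1}+E_jw^{j+1}+m^j,\qquad w^j:=u^j-J_j^{-1}g^j.$$

Here $n^j$ and $m^j$ are the errors from rounding the coordinates in $\partial_j$ to a grid $\Delta\mathbb Z$. They vanish outside $\partial_j$.

To implement these recursions, choose a leader in each part. The matrix $E_j$ is supported on $\partial_j\times\partial_j$ and is block diagonal for $\mathcal P_{j+1}$. The vector $g^j$ is supported on $\partial_j$.

On the way up, a leader at level $j+1$ receives $u^j+n^j$ on $\partial_j$ from the leaders of its subparts. This determines $u^{j+1}$ on $\partial_j$ within its part. On the way down, it receives its portion of $g^{j+1}$, computes $w^{j+1}$ on $\partial_j$, and sends each subpart its portion of $g^j$. Level $j$ thus sends $2|\partial_j|$ integers over at most $2^{j+1}$ hops each. At the end, sensor $i$ knows $w_i^0$.

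*3) Rounding:* The recursions imply

$$J_{j+1}u^{j+1}=J_j(u^j+n^j),\qquad w^j=w^{j+1}-n^j-J_j^{-1}m^j.$$

Hence $\|u^j-J_j^{-1}\mathbf r\|$ and $\|w^j-J_h^{-1}\mathbf r\|$ are at most $Ch\kappa\Delta\sqrt N$.

Each sensor rounds $w_i^0$ to $\Delta\mathbb Z$, adds it to $\tilde x_i$, and sends it to its neighbors. All sensors can then update their residuals exactly. Take $\Delta=a/(Ch\kappa^2)$ with $C$ sufficiently large. By (18), the new mean-square error is at most $N(a/\kappa)^2$.

*4) Energy:* We have $\|\mathbf r\|\le\|V^{-1}\mathbf r\|$ and $g^j=J_j(u^j-w^j)$. Every transmitted integer vector therefore has expected $\ell^1$ norm at most $CNh\kappa^3$.

Put $M:=2^hh\kappa^3$. The codeword for $k$ has length at most $C(\log M+|k|/M)$. The expected cost of level $j$ is thus at most

$$C\,2^{j+1}\big(\mathbb E|\partial_j|\log M+N2^{-h}\big)\le C_dN\log\kappa.$$

The final exchange with neighbors obeys the same bound. One iteration consequently costs at most $C_dN\log^2\kappa$ bits and divides $a$ by $\kappa$. Performing $\lceil\log(2/\varepsilon)/\log\kappa\rceil$ iterations with independent decompositions proves the theorem. $\square$
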